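# A Short Proof of the Regret Bound for Contextual Diagnostic Recommendation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The diagnostic recommendation algorithm of Song, Hsu, Xu, and van der Schaar learns which patients should receive a biopsy, subject to a limit on the false negative rate. Their main theorem states that its false positive regret is sublinear. This paper gives a short, self-contained proof with the same exponent and weaker hypotheses. The Neyman–Pearson comparison is made at the threshold that the algorithm has chosen, so this threshold need not be shown to converge, and the optimal decision boundary plays no role. The regret reduces to the mean error of a histogram and a term for tied estimates. The proof also bounds the excess false negative rate and gives a better exponent when clusters are split sooner. One formula in the published pseudocode contradicts the accompanying text. We follow the text and show that this is necessary.**

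***Index Terms*—Computer-aided diagnosis, online learning, contextual learning, Neyman–Pearson classification, regret.**

## I. Introduction

A screening program must avoid needless biopsies while missing few cancers. The diagnostic recommendation algorithm (DRA) of Song, Hsu, Xu, and van der Schaar [1] learns this trade-off online. It groups patients by a $d$-dimensional context, estimates the risk in each cluster, and recommends a biopsy when the estimate reaches a learned threshold. A cluster of side $2^{-l}$ is split once it holds $2^{pl}$ patients.

Theorem 1 of [1] bounds the excess false positive rate by $O(t^{g(d)-1})$ for patient $t$, and its sum over $T$ patients by $O(T^{g(d)})$. Appendices B and D of [1] specify the splitting exponent and the rate:

$$p_0=\frac{3+\sqrt{9+8d}}{2},\qquad g(d)=1-\frac1{d+p_0}.\tag{1}$$

The argument in [1] aims to show that the learned and optimal strategies agree on most clusters. Such agreement is more than the theorem needs, because two strategies can disagree on many borderline patients and still have almost the same error rates. We compare the error rates directly, by one algebraic identity.

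Section II reviews earlier work, and Section III fixes the model. Section IV states the algorithm and the results. Section V examines the pseudocode and the hypotheses, and Section VI concludes. The whole proof of the theorem is in Appendices A and B.

## II. Related Works

### A. Contextual Learning with Adaptive Partitions

Refining a context space as data arrive is an idea from contextual bandits [2], [3]. The only earlier analysis of DRA known to us is that of [1]. It sorts clusters into three types, applies Bernstein's inequality in each cluster, covers the decision boundary by cubes, and takes its exponent from a separate analysis with virtual exploration. None of these steps is needed here, and we use no result of [1]. Table I compares the two arguments.

**TABLE I. A comparison with the original analysis**

| | Analysis in [1] | This paper |
|---|---|---|
| Case analysis of clusters | Three types | None |
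| Decision boundary | Covering argument | Not used |
| Accuracy of estimates | Tail bounds in every cluster | One variance bound |
| Learned threshold and ties | Not analyzed | Included |
| Context density | Lipschitz | Bounded |
| Splitting exponent | $p_0$ | Any $p>2$ |

### B. Neyman–Pearson Classification

Scott and Nowak [4] study constrained empirical risk minimization, including histograms and dyadic trees. Tong [5] and Scott [6] obtain rates for thresholded estimates under two-sided conditions on the mass near the optimal threshold. For the F-score and related criteria, Chzhen [7] and Della Vecchia [8] bound the loss by an $L^1$ regression error plus sampling and search errors. Our Proposition 1 has the same form. These works do not treat DRA, whose partition, estimates, and threshold come from one sample, and whose estimates can tie.

Our tools are classical. Proposition 1 combines the proof of the Neyman–Pearson lemma [9] with the plug-in inequality [10, Ch. 2]. Lemma 1 is the usual bias and variance calculation for histograms. Lemma 2 uses moments over distinct indices, as in [11]. The contribution is their combination into a proof for DRA, including the observation that ties need neither a margin condition nor randomization.

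## III. System Model

### A. Patients and Strategies

Patients $(x_t,s_t)$ are drawn independently from a law $P$. The context $x_t\in[0,1]^d$ has density $f$, and the outcome $s_t$ is $1$ if malignant and $0$ if benign. Put $\sigma(x)=P(s=1\mid x)$ and $\rho=P(s=1)\in(0,1)$. We assume that

$$|\sigma(x)-\sigma(x')|\le\lambda\|x-x'\|\qquad\text{and}\qquad f\le F.$$

The hypotheses of [1] imply these, since a Lipschitz density on the cube is bounded.

We write $P\varphi$ for the mean of $\varphi(x,s)$ over a fresh patient, with the past held fixed. The symbols $E$ and $\Pr$ refer to the past patients, and $y^+=\max(y,0)$.

### B. Diagnostic Recommendation Problem

A strategy $\pi$ maps each context to $1$ (biopsy) or $0$ (follow-up). Its error rates are

$$\mathrm{FPR}(\pi)=\frac{P[(1-s)\pi]}{1-\rho},\qquad \mathrm{FNR}(\pi)=\frac{P[s(1-\pi)]}{\rho}.$$

Given $\eta\in(0,1)$, the optimal strategy $\pi^*$ minimizes FPR subject to $\mathrm{FNR}\le\eta$. If $\pi_t$ is the strategy used for patient $t$, the individual patient regret (IPR) and the aggregate system regret (ASR) are

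$$r(t)=E\,\mathrm{FPR}(\pi_t)-\mathrm{FPR}(\pi^*),\qquad R(T)=\sum_{t\le T}r(t).$$

## IV. Diagnostic Recommendation Algorithm

### A. Description of the Algorithm

DRA keeps a partition of $[0,1]^d$ into dyadic cubes, called active clusters, starting from the whole cube. A cube of side $2^{-l}$ has level $l$.

Fix $t\ge2$, put $n=t-1$, and let $P_n$ be the empirical law of the first $n$ patients. Let $M_C$ count those in cluster $C$, and let $\bar\sigma_C$ be their mean outcome, or $1$ if there are none. Write $\bar\sigma(x)=\bar\sigma_C$ for $x$ in the active cluster $C$. Patient $t$ is handled in three steps.

1. **Threshold.** Take the largest $\tau\in\{0,1/t,\dots,(t-1)/t\}$ that meets the false negative constraint on past patients:
$$P_n[s\,\mathbf 1\{\bar\sigma\le\tau\}]\le\eta P_ns.\tag{2}$$
The value $0$ always qualifies. Section V-A discusses the misprint of this step in [1].
2. **Recommendation.** Use $\pi_t=\mathbf 1\{\bar\sigma\ge\tau\}$.
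3. **Refinement.** Record $(x_t,s_t)$. If its cluster has level $l$ and now holds at least $2^{pl}$ patients, replace that cluster by its $2^d$ children, which inherit their patients.

Two facts follow at once. Since $\bar\sigma_C$ is a sample mean,

$$P_n[s\psi]=P_n[\bar\sigma\psi]\quad\text{if $\psi(x)$ is constant on each active cluster.}\tag{3}$$

Since $\tau+1/t$ either violates (2) or equals $1$,

$$\eta P_ns\le P_n[s\,\mathbf 1\{\bar\sigma\le\tau+1/t\}].\tag{4}$$

### B. Structure of the Regret

Define the *sampling error*

$$D=\sum_{C\text{ active}}\ \sum_{y\in\{0,1\}}\big|(P_n-P)(C\times\{y\})\big|.$$

If $|\varphi(x,s)|\le1$ and $\varphi$ depends on $x$ only through its active cluster, then

$$|P_n\varphi-P\varphi|\le D.\tag{5}$$

This holds even if $\varphi$ is chosen after seeing the data. Define also the *tie mass*

$$Z=\max_{0\le j<t}Z_j,\qquad Z_j=P_n\Big[\bar\sigma(1-\bar\sigma)\,\mathbf 1\Big\{\tfrac jt\le\bar\sigma\le\tfrac{j+1}t\Big\}\Big].$$

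***Proposition 1:*** For every history of $n$ patients,

$$\eta\rho(1-\rho)\big(\mathrm{FPR}(\pi_t)-\mathrm{FPR}(\pi^*)\big)^+\le P|\bar\sigma-\sigma|+2D+Z+\frac2t.$$

Intuitively, DRA can lose in three ways. It may rank patients wrongly, misjudge its false negative rate, or leave part of its allowance unused because many clusters cross the threshold together.

*Proof:* See Appendix A. ∎

### C. Evaluation of Algorithm Performance

Implied constants depend only on $d,p,\lambda,F,\eta,\rho$.

***Theorem 1:*** For every $p>2$, the IPR and ASR of DRA satisfy

$$r(t)=O\big(t^{-1/(d+p)}\big),\qquad R(T)=O\big(T^{1-1/(d+p)}\big).$$

In particular, $p=p_0$ gives $r(t)=O(t^{g(d)-1})$ and $R(T)=O(T^{g(d)})$, with $g$ as in (1).

*Proof:* See Appendix B. ∎

The case $p=p_0$ is Theorem 1 of [1]. Every $p\in(2,p_0)$ gives a smaller exponent. For the five features used in [1], $g(5)=9/10$, whereas $p=3$ gives $7/8$.

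As usual for regret, these are upper bounds. The next statement adds the constraint and the reverse inequality.

***Corollary 1:*** For $p>2$,
$$E\big(\mathrm{FNR}(\pi_t)-\eta\big)^+=O\big(t^{-p/(2d+2p)}\big).$$
If, as in [1], $\pi^*=\mathbf 1\{\sigma\ge\sigma_\eta\}$ with $\mathrm{FNR}(\pi^*)=\eta$, then also
$$E\big|\mathrm{FPR}(\pi_t)-\mathrm{FPR}(\pi^*)\big|=O\big(t^{-1/(d+p)}\big).$$

*Proof:* See Appendix C. ∎

## V. Practical Considerations

### A. The False Negative Estimate

Section IV-B of [1] chooses the highest threshold whose false negative rate is within the tolerance, which is rule (2). Table IV of [1] instead prints the estimate $\sum_{C:\bar\sigma_C\le\tau}M_C/n$. This counts every patient below the threshold, benign or malignant.

With that formula the theorem would be false. Take $d=1$, $f=1$, $\sigma(x)=x$, and $\eta=0.04$. The optimal threshold is $0.2$, so $\mathrm{FPR}(\pi^*)=0.64$. The printed formula forces $P_n(1-\pi_t)\le0.04$, and (5) then gives $\mathrm{FPR}(\pi_t)\ge0.92-2D$. The quantity $D$ does not depend on the threshold rule, and $ED\to0$ by Lemma 1. The ASR would therefore grow linearly.

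### B. Patients Near the Threshold

The covering step in [1] needs a condition beyond the stated hypotheses. Take $d=1$, $f=1$, and $\sigma(x)=\frac12+(x-\frac12)^5$, and choose $\eta$ so that $\sigma_\eta=\frac12$. The near-threshold clusters of [1] contain all $x$ with $|\sigma(x)-\sigma_\eta|<bt^{-\alpha}$, where $b>0$ and $0<\alpha<1$. Their mass has order at least $t^{-1/5}$. This exceeds the claimed rate, because $1+p_0<5$. Theorem 1 above covers this example, since its proof never estimates that mass.

## VI. Discussion and Future Works

The proof rests on three observations:

- The Neyman–Pearson comparison is valid at the learned threshold, and the constraint itself keeps that threshold away from zero.
- With high probability, one fixed grid refines the adaptive partition, so one variance calculation controls the sampling error.
- Noise in the outcomes separates the cluster estimates enough to make ties harmless.

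We do not claim that the exponent is optimal. It would be useful to settle whether the same rate holds at $p=2$ in every dimension, and to allow delayed outcomes.

## Appendix A: Proof of Proposition 1

Put $\delta=P[(1-s)(\pi_t-\pi^*)]=(1-\rho)(\mathrm{FPR}(\pi_t)-\mathrm{FPR}(\pi^*))$. Multiply the identity $\tau(1-s)=(\tau-s)+(1-\tau)s$ by $\pi_t-\pi^*$ and integrate:

$$\tau\delta=P[(\tau-\sigma)(\pi_t-\pi^*)]+(1-\tau)P[s(\pi_t-\pi^*)].\tag{6}$$

By the definition of $\pi_t$, we have $(\tau-\bar\sigma)(\pi_t-\pi^*)\le0$ everywhere. So the first term is at most $P|\bar\sigma-\sigma|$.

For the second term, put $u=\eta s-s(1-\pi_t)$, so that $|u|\le1$. From $\mathrm{FNR}(\pi^*)\le\eta$ and (5), followed by (4) and (3),

$$P[s(\pi_t-\pi^*)]\le Pu\le D+P_nu\le D+P_n[\bar\sigma\,\mathbf 1\{\tau\le\bar\sigma\le\tau+1/t\}].$$

Where the last indicator is nonzero, $1-\tau\le1-\bar\sigma+1/t$. Hence

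$$\tau\delta^+\le P|\bar\sigma-\sigma|+D+Z+1/t.$$

Finally, (5), (4), and (3) give $\eta\rho\le D+\eta P_ns\le D+\tau+1/t$. Since $\delta^+\le1$,

$$\eta\rho\,\delta^+\le\tau\delta^++D+1/t\le P|\bar\sigma-\sigma|+2D+Z+2/t.\qquad∎$$

## Appendix B: Proof of Theorem 1

We identify the finest scale $h$ that the partition is likely to reach, and show that each term of Proposition 1 has mean $O(h)$.

Let $L$ be the least integer with $2^{(d+p)L}\ge2Fn$, and put $h=2^{-L}$. Thus $n\asymp h^{-(d+p)}$. A level-$l$ cluster is split at count $\lceil2^{pl}\rceil<2^{p(l+1)}$, so by induction

$$M_C<2^{pl}\quad\text{for every active cluster $C$ of level }l.\tag{7}$$

Let $G$ be the event that no active cluster has level above $L$. The number $N$ of past patients in a fixed level-$L$ cube is binomial with mean at most $nFh^d\le h^{-p}/2$. That cube can have been split only if $N\ge h^{-p}$. Since $E2^N\le e^{EN}$, Markov's inequality and a union bound give

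$$\Pr(G^c)\le h^{-d}(\sqrt e/2)^{h^{-p}}=O(h^p).$$

Each of $D$, $Z$, and $P|\bar\sigma-\sigma|$ is at most $2$, so it suffices to bound their means on $G$.

**Lemma 1.** $ED=O(h^{p/2})$ and $E\,P|\bar\sigma-\sigma|=O(h)$.

*Proof:* On $G$, the fixed level-$L$ grid refines the active partition. Hence $D\le\sum_B|P_n(B)-P(B)|$, where $B$ runs over the $2h^{-d}$ products of a grid cube and an outcome. By Cauchy–Schwarz, this sum has mean at most

$$\sum_B\sqrt{P(B)/n}\le\sqrt{2h^{-d}/n}=O(h^{p/2}).$$

For $x$ in an active cluster $C$ of positive probability, let $\tilde\sigma(x)=P(s=1\mid C)$. The function $\varphi=(\bar\sigma-s)\operatorname{sign}(\bar\sigma-\tilde\sigma)$ has $P\varphi=P|\bar\sigma-\tilde\sigma|$, and $P_n\varphi=0$ by (3). Also $|\tilde\sigma-\sigma|\le\lambda\sqrt d\,a$, where $a(x)$ is the side of the active cluster containing $x$. Applying (5) to $\varphi$ and to $a$ gives

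$$P|\bar\sigma-\sigma|\le D+\lambda\sqrt d\,(D+P_na).$$

There are $2^{dl}$ cubes of level $l$, so on $G$, (7) yields

$$P_na\le\frac1n\sum_{l\le L}2^{dl}\,2^{pl}\,2^{-l}=O(h).\qquad∎$$

**Lemma 2.** $EZ=O(h)$.

*Proof:* Condition on the active partition and on the active cluster of each past patient, and suppose that $G$ holds. Write $E'$ and $\Pr'$ for the conditional mean and probability. Every splitting decision so far read only counts of the present clusters or their ancestors. The conditioning event therefore has the product form $\{x_1\in C_1,\dots,x_n\in C_n\}$. Consequently the variables $M_C\bar\sigma_C$ are conditionally independent binomials, with $M_C$ trials each.

We use a standard consequence of Stirling's formula [12, Lemma 17.5.1]: for integers $0<i<M$ and $v=i/M$,
$$\binom Mi v^i(1-v)^{M-i}\le\big(Mv(1-v)\big)^{-1/2}.$$
Since $q^i(1-q)^{M-i}$ is largest at $q=v$, every nonempty cluster satisfies

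$$v(1-v)\,{\Pr}'(\bar\sigma_C=v)\le M_C^{-1/2}\quad\text{for all }v\in[0,1].\tag{8}$$

Fix $j$, and write $Z_j=\sum_Cz_C$ as the sum of the independent contributions of the nonempty clusters. An interval of length $1/t<1/M_C$ contains at most one possible value of $\bar\sigma_C$, so (8) gives $E'z_C\le\sqrt{M_C}/n$. There are at most $h^{-d}$ clusters, each with $M_C\le h^{-p}$. Therefore

$$0\le z_C\le w:=\frac{h^{-p}}n=O(h^d),\qquad E'Z_j\le\varepsilon:=\frac{h^{-d-p/2}}n=O(h^{p/2}).$$

Fix an integer $k\ge p/(p-2)$. For $p=p_0$, one may take $k=3$. Deleting fewer than $k$ terms from $Z_j$ leaves at least $(Z_j-kw)^+$. Summing over one index at a time thus gives

$$\big((Z_j-kw)^+\big)^k\le\sum_{(C_1,\dots,C_k)\text{ distinct}}z_{C_1}\cdots z_{C_k}.$$

By independence, the right side has conditional mean at most $(E'Z_j)^k\le\varepsilon^{k-1}E'Z_j$. Moreover $\sum_jZ_j\le1$, because each estimate lies in at most two intervals and $\bar\sigma(1-\bar\sigma)\le1/4$. Summing over $j$ gives $E'[((Z-kw)^+)^k]\le\varepsilon^{k-1}$. By Jensen's inequality and $\frac p2(1-\frac1k)\ge1$,

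$$E'Z\le kw+\varepsilon^{1-1/k}=O(h).\qquad∎$$

Now take expectations in Proposition 1. The two lemmas and $1/t=O(h)$ give

$$r(t)\le E\big(\mathrm{FPR}(\pi_t)-\mathrm{FPR}(\pi^*)\big)^+=O(h)=O\big(t^{-1/(d+p)}\big).\tag{9}$$

The first patient contributes at most $1$, so summing over $t\le T$ proves the bound on $R(T)$. ∎

## Appendix C: Proof of Corollary 1

Keep $u$ and $\delta$ from Appendix A. Rule (2) gives $P_nu\ge0$, so $\rho(\mathrm{FNR}(\pi_t)-\eta)=-Pu\le D$ by (5). Lemma 1 proves the first claim.

For the second claim, note that identity (6) also holds with $\sigma_\eta$ in place of $\tau$. Its first term is then nonnegative, and its second term is $(1-\sigma_\eta)Pu\ge-D$. Also $\eta\rho=P[\sigma\mathbf 1\{\sigma<\sigma_\eta\}]\le\sigma_\eta$. Thus $\delta\ge-D/(\eta\rho)$, and Lemma 1 and (9) finish the proof. ∎

## References

[1] L. Song, W. Hsu, J. Xu, and M. van der Schaar, "Using contextual learning to improve diagnostic accuracy: Application in breast cancer screening," *IEEE Journal of Biomedical and Health Informatics*, DOI 10.1109/JBHI.2015.2414934. Section and table numbers refer to the accepted manuscript, 2015.

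[2] A. Slivkins, "Contextual bandits with similarity information," arXiv:0907.3986, 2009.

[3] C. Tekin and M. van der Schaar, "Distributed online learning via cooperative contextual bandits," arXiv:1308.4568, 2013.

[4] C. Scott and R. Nowak, "A Neyman–Pearson approach to statistical learning," *IEEE Transactions on Information Theory*, vol. 51, no. 11, pp. 3806–3819, 2005.

[5] X. Tong, "A plug-in approach to Neyman–Pearson classification," *Journal of Machine Learning Research*, vol. 14, pp. 3011–3040, 2013.

[6] C. Scott, "A generalized Neyman–Pearson criterion for optimal domain adaptation," in *Proc. Algorithmic Learning Theory*, 2019, arXiv:1810.01545.

[7] E. Chzhen, "Optimal rates for nonparametric F-score binary classification via post-processing," *Mathematical Methods of Statistics*, vol. 29, 2020.

[8] A. Della Vecchia, "Post-processing guarantees for classification under linear-fractional performance metrics," arXiv:2612.30340, 2026.

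[9] J. Neyman and E. S. Pearson, "On the problem of the most efficient tests of statistical hypotheses," *Philosophical Transactions of the Royal Society A*, vol. 231, pp. 289–337, 1933.

[10] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[11] J. P. Schmidt, A. Siegel, and A. Srinivasan, "Chernoff–Hoeffding bounds for applications with limited independence," *SIAM Journal on Discrete Mathematics*, vol. 8, no. 2, pp. 223–250, 1995.

[12] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
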